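\documentclass[12pt]{article}

\usepackage{fullpage,amsthm,amsmath,amssymb,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newenvironment{program}{\par\medskip {\bf PROG} }{\par\medskip}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}

\title{Quantifying Multi-Run Information Leakage\\ in Finite Order Deterministic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leakage metrics usually describe one run of a program, while an attacker runs it many times and chooses the public inputs adaptively. We determine what a single-run comparison says about such attacks. Let $C_1$ and $C_2$ be stateless deterministic programs with boundedly many outputs and the same $N$ possible secrets. Suppose that, under every prior, the best single run of $C_1$ leaks at most a constant times the best single run of $C_2$, in some R\'enyi metric of positive order. Then $C_2$ attains a constant fraction of the order-$\alpha$ leakage of $R$ adaptive runs of $C_1$ within $O(R)$ runs if $\alpha=0$, $O(R\log R)$ runs if $0<\alpha\le1$, and $O(R^2)$ runs if $\alpha>1$. These bounds are tight. If both programs are observed through a fixed noisy channel with positive entries and distinct rows, every $R$-run attack on $C_1$ can be simulated exactly with $O(R+\log N)$ expected runs of $C_2$. Without noise, and with the comparison assumed only for priors that are uniform on a subset, recovering a uniform secret takes at most $O(\log\log N)$ times as many runs on average with $C_2$ as with $C_1$. This is also tight.
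\end{abstract}

\section{Introduction}\label{sec:intro}

Quantitative information flow is meant to help a designer choose the safer of two programs. Different entropy measures can recommend different programs \cite{smith,zs}. Zhu and Srivatsa \cite{zs} removed this conflict for \emph{finite order} deterministic programs (FOPs), whose number of outputs stays bounded as the secret grows. Up to constant factors, every R\'enyi entropy of positive order ranks such programs by their \emph{leakage level}, the probability that the output is not the most likely one.

The leakage level describes a single run. But a password checker or a binary search is attacked over many runs, with each public input chosen in the light of earlier outputs \cite{kb,bp}. Are two programs on the same leakage level equally hard to attack? Consider the following pair, whose numbering continues that of \cite{zs}. The secret $A$ consists of $\ell$-bit words $U_1,\dots,U_n$, which may be correlated in any way, and the attacker chooses $i$ and $L$.

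\begin{program}{\bf P8} Word Comparison
\begin{algorithmic}
\STATE $O=1$ if $U_i\ge L$, else $O=0$
\end{algorithmic}
\end{program}

\begin{program}{\bf P9} Word Parity
\begin{algorithmic}
\STATE $O=$ parity of the bits of $(U_i\ \&\ L)$
\end{algorithmic}
\end{program}

Under every prior, the levels of P8 and P9 agree within a factor of $4$ (Section~\ref{sec:experiment}). Yet one output of P9 can take $\ell$ runs of P8 to compute. Moreover, a good attack may spend many uninformative runs on finding something that makes later runs informative. A program that leaks as many bits, but different ones, seems to be of no use for such a plan.

In this paper we show that the attack transfers nevertheless, and we find the price. Let $C_1$ and $C_2$ be FOPs on $N$ secrets, and let the level of $C_1$ be at most a constant times that of $C_2$ under every prior. The table gives the number of runs of $C_2$ that match $R$ runs of $C_1$, in the worst case over such pairs.

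\begin{center}
\begin{tabular}{l|l}
What is matched & Runs of $C_2$\\ \hline
leakage of order $\alpha=0$, up to a constant factor & $\Theta(R)$\\
leakage of order $0<\alpha\le1$, up to a constant factor & $\Theta(R\log R)$\\
leakage of order $\alpha>1$, up to a constant factor & $\Theta(R^2)$\\
recovery of a uniform secret (runs counted on average) & $\Theta(R\log\log N)$\\
the exact transcript distribution, under fixed noise & $O(R+\log N)$ expected
\end{tabular}
\end{center}

The fourth row needs the comparison only for priors that are uniform on a subset of the secrets. Both restrictions in the model of \cite{zs} matter: the Shannon bound fails for programs of infinite order and for general probabilistic programs.

For deterministic programs with no choice of public input, leaking no more under every prior is equivalent to refinement of partitions \cite{yt,malacaria}, and \cite{mciver} gives an analogue for channels. As P8 and P9 show, no refinement need exist in our setting. The closest earlier work is in exact learning, where the least leakage level over subsets of two or more secrets is called the splitting parameter. This parameter \cite{bshouty,sg} and the extended teaching dimension \cite{hegedus} determine the worst-case cost of recovery up to a factor $O(\log N)$. Arunachalam, Gilani and Mande \cite{agm} recently showed that the fractional versions of the two parameters agree up to constants. Our Lemma~\ref{lem:refute} is a duality of the same kind for a pair of programs. For the average cost, the attack that always maximizes the level is within $O(\log N/\log\mathrm{OPT})$ of the optimum, and it can lose a factor $\Omega(\log N/\log\log N)$ \cite{llm}. Our fourth row shows that the levels themselves determine the optimum exponentially more precisely than this. To our knowledge, no transfer theorem of this precision was known. Our attacks on $C_2$ are guided by a given attack on $C_1$. We count runs only, and do not claim an efficient way to find good attacks.

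{\bf Outline.} Section~\ref{sec:model} extends the program model to adaptive attacks. Section~\ref{sec:conflict} proves the lower bounds, and Section~\ref{sec:solution} proves the matching upper bounds and the result on noise. Section~\ref{sec:experiment} treats sample programs, and Section~\ref{sec:summary} concludes.

\section{Model Framework}\label{sec:model}

The secret $A$ lies in a set $\cA$ of size $N\ge4$ and has prior $\mu$. Logarithms are in base $2$. A program computes $O=F(A,L)$ from $A$ and a public input $L$ chosen by the attacker. It keeps no state, and the secret is the same in every run.

\begin{definition}
A \emph{program} $C$ of order $m\ge2$ is a finite nonempty set of \emph{tests} $f=F(\cdot,L):\cA\to\cO$, where $|\cO|=m$. A family of programs with growing $N$ is an \emph{FOP} if $m$ stays bounded.

An \emph{$R$-run attack} on $C$ is a tree $T$ of depth at most $R$. Each internal node $v$ carries a test $f_v\in C$ and has one child for each output. The \emph{transcript} $T(a)$ is the leaf reached by the secret $a$. For $\alpha\in[0,\infty]$, the leakage in $R$ runs is
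\[
IL_\alpha(C,R,\mu)=\max_T H_\alpha(T(A)).
\]
We write $\cost(C)$ for the least expected number of runs of an attack that identifies a uniform secret with certainty, or $\infty$ if there is no such attack.
\end{definition}

Here $H_\alpha(\mathbf p)=\frac1{1-\alpha}\log\sum_{p_j>0}p_j^\alpha$ is the R\'enyi entropy, with the usual limits at $1$ and $\infty$. Thus $IL_1$ is Shannon leakage, and for uniform $\mu$, $IL_0$ is the min-entropy leakage of \cite{smith}. We will use the inequalities $H_\infty\le H_\alpha\le\frac{\alpha}{\alpha-1}H_\infty$ for $\alpha>1$. Two programs under comparison always have the same $\cA$ and $\cO$.

\begin{definition}
The \emph{leakage level} of $C$ at $\mu$ is
\[
\gamma_C(\mu)=\max_{f\in C}\Big(1-\max_{o\in\cO}\mu(f=o)\Big).
\]
For a nonempty $S\subseteq\cA$, $\gamma_C(S)$ is the level at the uniform prior on $S$. Write $\gamma_1,\gamma_2$ for the levels of $C_1,C_2$. The \emph{relative leakage} $K(C_1,C_2)$ is the least $K\ge1$ such that $\gamma_1(\mu)\le K\gamma_2(\mu)$ for all $\mu$, or $\infty$ if there is none. We define $K_u(C_1,C_2)\le K(C_1,C_2)$ in the same way, using only uniform priors on subsets.
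\end{definition}

Let $\tau_\alpha(t)$ be $t^\alpha$ for $0<\alpha<1$, $t\ln(e/t)$ for $\alpha=1$, and $t$ for $\alpha>1$. Each $\tau_\alpha$ is increasing and concave on $[0,1]$, with $\tau_\alpha(0)=0$. By \cite[Lemma 4.1 and Proposition 4.2]{zs}, distributions on boundedly many points satisfy
\begin{equation}\label{eq:zs}
H_\alpha(\mathbf p)=\Theta\big(\tau_\alpha(1-\|\mathbf p\|_\infty)\big)\qquad\text{for each fixed }\alpha>0.
\end{equation}
Consequently, boundedness of $K$ can be read off from any one of these metrics.

\begin{prop}\label{prop:metric}
Let $C_1,C_2$ be FOPs, and fix $\alpha\in(0,\infty]$ and an integer $r\ge1$. Then $K(C_1,C_2)=O(1)$ if and only if $IL_\alpha(C_1,1,\mu)=O(IL_\alpha(C_2,r,\mu))$ uniformly in $N$ and $\mu$.
\end{prop}
\begin{proof}
An $r$-run attack on $C$ has at most $m^r$ leaves. Following the output that is most likely under $\mu$ at each node leads to a leaf of mass at least $1-r\gamma_C(\mu)$. So \eqref{eq:zs} gives $IL_\alpha(C,r,\mu)=\Theta(\tau_\alpha(\gamma_C(\mu)))$. For $x\ge1$ and $0<t\le1/x$, the ratio $\tau_\alpha(xt)/\tau_\alpha(t)$ is at most $x$. It equals $x^\alpha$ if $\alpha<1$, and is at least $x/(1+\ln x)$ otherwise. Hence $\tau_\alpha(\gamma_1)=O(\tau_\alpha(\gamma_2))$ exactly when $\gamma_1=O(\gamma_2)$.
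\end{proof}

In examples we bound $K$ as follows. A test \emph{separates} two secrets if its outputs on them differ.

\begin{lemma}\label{lem:pairs}
Let $m=2$. Suppose that for each $f\in C_1$ there is a random test of $C_2$ that separates each pair separated by $f$ with probability at least $\lambda$. Then $K(C_1,C_2)\le2/\lambda$.
\end{lemma}
\begin{proof}
A binary test of level $\gamma\le1/2$ separates two independent samples from $\mu$ with probability $2\gamma(1-\gamma)\in[\gamma,2\gamma]$. Therefore $2\gamma_2(\mu)\ge\lambda\gamma_1(\mu)$.
\end{proof}

\section{Conflicts in Multi-Run Leakage Metrics}\label{sec:conflict}

We first show that programs on the same level can behave differently over many runs. The multi-run statements of this section are all for the uniform prior, which we omit from the notation. Besides P9, we use two programs on a secret with words $U_1,\dots,U_n\in\mathbb F_2^\ell$ and a payload $Z\in\{0,1\}^n$. The attacker chooses $i$, $j$ and the set $X$.

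\begin{program}{\bf P10} Zero Flag
\begin{algorithmic}
\STATE $O=1$ if $U_i\ne0$, else $O=0$
\end{algorithmic}
\end{program}

\begin{program}{\bf P11} Locked Payload
\begin{algorithmic}
\STATE $O=Z_j$ if $\{i:U_i\ne0\}=X$, else $O=0$
\end{algorithmic}
\end{program}

In the next two lemmas $C_2$ contains the tests of P9, and $C_1$ is $C_2$ together with the tests of P10. Two secrets separated by the flag of $U_i$ are separated by a random parity of $U_i$ with probability $1/2$. By Lemma~\ref{lem:pairs},
\begin{equation}\label{eq:same}
\gamma_2(\mu)\le\gamma_1(\mu)\le4\gamma_2(\mu)\qquad\text{for every }\mu .
\end{equation}

\begin{lemma}\label{lem:lowerhigh}
There are binary FOPs, indexed by $n$ and satisfying \eqref{eq:same}, such that for each $\alpha>1$ we have $IL_\alpha(C_2,R')=o(IL_\alpha(C_1,2n))$ whenever $R'=o(n^2)$.
\end{lemma}
\begin{proof}
Take $\ell=n$, no payload, and all secrets with exactly one nonzero word. Let $C_2$ be P9. With $C_1$, $n$ flags and $n$ parities identify the secret, so $IL_\alpha(C_1,2n)=\log N\ge n$.

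In an $R'$-run attack on $C_2$, follow the path on which every output is $0$. Some word is tested at most $R'/n$ times on this path. For large $n$, at least $2^{n-R'/n-1}$ of the $N<n2^n$ secrets therefore follow it. So $H_\infty\le\log n+R'/n+1=o(n)$, and $H_\alpha=o(n)$.
\end{proof}

\begin{lemma}\label{lem:lowerlow}
For each $0<\alpha\le1$ there are binary FOPs, indexed by $n$ and satisfying \eqref{eq:same}, with $\log N=\Theta(n)$ and
\[
IL_\alpha\big(C_2,\tfrac18n\log n\big)=o\big(IL_\alpha(C_1,3n)\big).
\]
The pair for $\alpha=1$ also has finite costs with $\cost(C_2)=\Omega(\log\log N)\cdot\cost(C_1)$.
\end{lemma}
\begin{proof}
The idea is that the payload opens only when \emph{all} nonzero words have been found, and each parity misses a nonzero word half of the time. The lock is in the spirit of cheat sheets \cite{abk}.

Let $8$ divide $\ell$, and put $n=2^\ell$ and $R'=n\ell/8$. A \emph{key} is a tuple $U$ with exactly $\sqrt n$ nonzero words. The secrets are all pairs $(U,Z)$ of a key and a payload. Let $C_2$ consist of P9 and of P11 with $|X|=\sqrt n$. With $C_1$, $n+\ell\sqrt n+n\le3n$ runs identify the secret.

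Fix an $R'$-run attack on $C_2$. It \emph{opens} a key if it runs P11 with the correct $X$. Until this happens the outputs do not depend on $Z$. We claim that the fraction of keys opened is at most
\[
u_n=(n+1)R'\exp(-n^{1/4}/8)=o(1).
\]

Consider the modified execution in which P11 always returns $0$. A key is opened exactly when this execution names the correct $X$. Draw the words independently, each being $0$ with probability $1-n^{-1/2}$ and uniform over the nonzero values otherwise. The event that $U$ is a key has probability at least $1/(n+1)$, because $\sqrt n$ is the mode of the binomial distribution. Given this event, $U$ is a uniform key.

Now condition on the modified transcript. It constrains each word separately, so the words remain independent. If more than $\sqrt n$ words have returned a $1$, then $U$ is not a key. Otherwise at least $n/2-\sqrt n\ge n/4$ words have been tested at most $\ell/4$ times and have always returned $0$. For such a word, a fraction at least $2^{-\ell/4-1}$ of the nonzero values is still possible. Its conditional probability of being nonzero thus lies between $n^{-3/4}/2$ and $1/2$. So any given $X$ is correct with probability at most $(1-n^{-3/4}/2)^{n/4}\le\exp(-n^{1/4}/8)$. The transcript names at most $R'$ sets, and the claim follows.

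For $\alpha=1$, the transcript has entropy at most $H_1(U)+u_nn\le2\ell\sqrt n+u_nn=o(n)$, while $IL_1(C_1,3n)\ge n$. A secret whose key is unopened has not been identified. Hence $\cost(C_2)\ge(1-u_n)R'$, while $\cost(C_1)\le3n$. The cost of $C_2$ is finite because it separates all pairs.

For $\alpha<1$, let $N_1$ be the present number of secrets. Add idle secrets, on which every test returns $0$, until $N=\lceil N_1^{1/\alpha}\rceil$. These behave as if all words were zero, so \eqref{eq:same} persists. The attack on $C_1$ has $\sum_jp_j^\alpha=N_1N^{-\alpha}+(1-N_1/N)^\alpha\to2$. The partition made by the attack on $C_2$ is refined by the partition into the idle class, one class for each unopened key, and singletons. Refinement does not decrease $\sum_jp_j^\alpha$, so for this attack
\[
\sum_jp_j^\alpha\le1+N_1N^{-\alpha}\big(2^{-(1-\alpha)n}+u_n\big)=1+o(1).\qedhere
\]
\end{proof}

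Outside the class of FOPs the gap for Shannon leakage is much larger. For a probabilistic program, $IL_1$ denotes the largest mutual information between the secret and the transcript.

\begin{lemma}\label{lem:necessary}
In each of the following cases there are families $C_2\subseteq C_1$ with $IL_1(C_1,1,\mu)=O(IL_1(C_2,1,\mu))$ uniformly in $\mu$, and with $IL_1(C_2,R')=o(IL_1(C_1,R))$ along a sequence $R\to\infty$:
\begin{enumerate}
\item[(a)] deterministic programs of unbounded order, for any $R'=o(2^R)$;
\item[(b)] probabilistic programs with binary outputs, for any $R'=o(R^2/\log^2R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use secret sharing \cite{shamir}. The secret is a polynomial $G$ of degree at most $Q/2$ over $\mathbb F_Q$, where $Q=2^\ell\ge4$, together with a payload $Z\in\{0,1\}^n$. A \emph{share test} returns an $\mathbb F_2$-linear function of $G(x)$, for some $x\ne0$. A \emph{PIN test} returns a bit of $G(0)$. The program $C_2$ has the share tests and the payload tests described below, and $C_1$ also has the PIN tests.

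A random share test separates two distinct polynomials with probability at least $1/6$. By Lemma~\ref{lem:pairs}, the level of a PIN test is at most $12$ times that of the best share test. On the other hand, up to $Q/2$ adaptive share tests are independent of a uniform $G(0)$. Payload tests will return a constant unless they guess $G(0)$. So an attack on $C_2$ with $R'\le Q/2$ runs makes a correct guess with probability at most $R'/Q$.

(a) Let $n=Q^2$, and let a payload test return all of $Z$ on a correct guess. The single-run bound follows from concavity of the binary entropy. With $R=\ell+1$ runs, $C_1$ leaks at least $n$ bits. With $R'=o(Q)$ runs, $C_2$ leaks at most $H_1(G)+nR'/Q\le Q\ell+nR'/Q=o(n)$ bits.

(b) Let $Q=n^3$, and let a payload test return one chosen bit of $Z$ on a correct guess. Flip the outputs of the share and PIN tests with probability $(1-\theta)/2$, where $\theta=\ell/\sqrt n$. A flipped test of level $\gamma$ has mutual information $\Theta(\theta^2\gamma)$, which gives the single-run bound. Repeating each PIN test $\lfloor n/\ell\rfloor$ times finds $G(0)$ with probability $1-o(1)$. By Fano's inequality, $C_1$ leaks at least $(1-o(1))n$ bits in $R=2n$ runs.

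For $C_2$, let $V$ be the transcript obtained when every guess is treated as wrong, and let $J$ be the time of its first correct guess, if any. With the same noise, the real transcript equals $V$ unless there is a correct guess. So the leakage is at most
\[
I(A;V)+H_1(J)+R'\cdot R'/Q\le O(\theta^2R')+\log(R'+1)+R'^2/Q=o(n).\qedhere
\]
\end{proof}

\section{Quantifying Multi-Run Leakage in FOPs}\label{sec:solution}

We now show that Lemmas~\ref{lem:lowerhigh} and~\ref{lem:lowerlow} describe the worst case. The idea is as follows. An attacker holding $C_2$ may be unable to evaluate a test of $C_1$ cheaply. But the attacker can predict its output, in such a way that a wrong prediction is likely to make $C_2$ return an unexpected output. Every unexpected output halves the set of candidate secrets, as in the halving algorithm \cite{littlestone,hegedus}. So the attacker either follows the attack on $C_1$ or learns about the secret at a comparable rate.

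A \emph{table} $c$ assigns an output $c(q)$ to each $q\in C_2$. The \emph{plurality table} of a measure on $\cA$ assigns to each $q$ an output of largest measure.

\begin{lemma}\label{lem:refute}
Let $K=K(C_1,C_2)<\infty$. For every $f\in C_1$ and every table $c$ there are an output $o$ and a distribution $D$ on $C_2$ such that
\[
\Pr_{q\sim D}[q(a)\ne c(q)]\ge\frac1{2K}\qquad\text{for every $a$ with }f(a)\ne o .
\]
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the convex set of priors $\nu$ with $\nu(q\ne c(q))<1/(2K)$ for all $q\in C_2$. For $\nu\in\mathcal B$ we have $\gamma_2(\nu)<1/(2K)$, so $\gamma_1(\nu)<1/2$. Thus exactly one output of $f$ has $\nu$-probability above $1/2$. This output is a locally constant function of $\nu$. Since $\mathcal B$ is connected, it is the same output $o$ throughout $\mathcal B$. If $\mathcal B$ is empty, take any $o$.

No prior supported on $\{f\ne o\}$ lies in $\mathcal B$. So for each such prior, some $q$ disagrees with $c$ with probability at least $1/(2K)$. The minimax theorem gives $D$.
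\end{proof}

\begin{algorithm}\label{alg:sim}
The input is an $R$-run attack $T$ on $C_1$, a distribution $w$ on $\cA$, and integers $s,B\ge1$.
\begin{algorithmic}
\STATE $v\leftarrow$ root of $T$; \ $S\leftarrow\cA$
\WHILE{$v$ is not a leaf and there have been fewer than $B$ surprises}
\STATE $c\leftarrow$ plurality table of $w$ restricted to $S$
\STATE take $(o,D)$ from Lemma~\ref{lem:refute} for $f_v$ and $c$
\STATE run $s$ independent tests from $D$ and delete the inconsistent secrets from $S$
\IF{all $s$ outputs agree with $c$}
\STATE $v\leftarrow$ child of $v$ for the output $o$
\ELSE
\STATE record a surprise
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

An execution on the secret $a$ is \emph{faithful} if $v$ never leaves the path of $a$ in $T$.

\begin{lemma}\label{lem:sim}
Algorithm~\ref{alg:sim} makes at most $s(R+B)$ runs of $C_2$. If it records $B$ surprises, it ends with $w(S)\le2^{-B}$. On every secret it is faithful with probability at least $\sigma=(1-e^{-s/(2K)})^B$.
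\end{lemma}
\begin{proof}
Each iteration moves down $T$ or records a surprise. An output other than the plurality output has at most half the weight, so a surprise at least halves $w(S)$.

Call an iteration risky if $f_v(a)\ne o$. By Lemma~\ref{lem:refute}, a risky iteration gives a surprise with conditional probability at least $1-e^{-s/(2K)}$. With probability at least $\sigma$, the first $B$ risky iterations (or all of them, if there are fewer) give surprises. Such an execution is faithful.
\end{proof}

\begin{theorem}\label{thm:renyi}
Let $C_1,C_2$ have order $m$, and let $K=K(C_1,C_2)<\infty$. Let $R\ge1$ and $b=\min(\log N,R\log m)$.
\begin{enumerate}
\item[(a)] For each $\alpha\in[0,\infty]$ there is $c_\alpha>0$, depending only on $\alpha$, such that for every prior $\mu$,
\[
IL_\alpha(C_2,R',\mu)\ge c_\alpha\, IL_\alpha(C_1,R,\mu)\quad\text{with}\quad
R'=\begin{cases}
O(K(R+b)),&\alpha=0,\\
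O(K(R+b)\log 2b),&0<\alpha\le1,\\
O(KRb),&\alpha>1.
\end{cases}
\]
\item[(b)] For every $R$-run attack $T$ on $C_1$ and $0<\epsilon\le1/2$, a randomized attack on $C_2$ with $O\big(K(R+\log N)\log\frac{\log N}{\epsilon}\big)$ runs outputs $T(a)$ with probability at least $1-\epsilon$ on every secret $a$.
\end{enumerate}
The constants in the bounds on the number of runs are absolute.
\end{theorem}
\begin{proof}
For (b), run Algorithm~\ref{alg:sim} with uniform $w$, $B=\lceil\log N\rceil$ and $s=\lceil2K\ln(B/\epsilon)\rceil$, so that $\sigma\ge1-\epsilon$. A faithful execution ends either at the leaf $T(a)$ or with $S=\{a\}$.

For (a), let $T$ be an optimal attack on $C_1$. Let $p_1\ge\dots\ge p_M$ be the nonzero masses of its leaves. We may assume $M\ge2$, and we have $\log M\le b$.

First suppose $\alpha\le1$. Run Algorithm~\ref{alg:sim} with $B=\lceil\log M\rceil$ and $w(a)=\mu(a)/(Mp_{T(a)})$ on the support of $\mu$. Once its coins are fixed, it is a deterministic attack, whose final sets $S$ partition $\cA$. For each such $S$ put
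\[
\theta_{Sj}=\mu\big(\{a\in S:\ T(a)=j,\ \text{the execution on $a$ is faithful}\}\big)\big/p_j .
\]
Then $\sum_j\theta_{Sj}\le1$. Indeed, if the execution ends at a leaf, only that leaf contributes, and otherwise $\sum_j\theta_{Sj}\le Mw(S)\le1$. Also $\mu(S)\ge\sum_j\theta_{Sj}p_j$, and Lemma~\ref{lem:sim} gives $\E\sum_S\theta_{Sj}\ge\sigma$ for each $j$.

Let $\varphi$ be nondecreasing and concave on $[0,1]$, with $\varphi(0)=0$. By Jensen's inequality, $\varphi(\mu(S))\ge\sum_j\theta_{Sj}\varphi(p_j)$. So for some choice of coins, the masses $p'_1\ge p'_2\ge\cdots$ of the sets $S$ satisfy
\begin{equation}\label{eq:major}
\sum_j\varphi(p'_j)\ge\sigma\sum_j\varphi(p_j).
\end{equation}

For $\alpha=0$, take $\varphi(t)=1_{\{t>0\}}$ and $s=\lceil4K\rceil$. Then $\sigma\ge(1-e^{-2})^{2\log M}\ge M^{-1/2}$, and so $H_0(\mathbf p')\ge H_0(\mathbf p)/2$.

For $0<\alpha\le1$, take $s=\lceil2K\ln4B\rceil$, so that $\sigma\ge3/4$. Put $\Phi(\mathbf p)=\sum_{j\ge2}\tau_\alpha(p_j)$ and $\varphi(t)=\tau_\alpha(\min(t,p_2))$. By \eqref{eq:major},
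\[
\tau_\alpha(p_2)+\Phi(\mathbf p')\ge\tfrac34\big(\tau_\alpha(p_2)+\Phi(\mathbf p)\big).
\]
Since $\tau_\alpha(p_2)\le\Phi(\mathbf p)$, this gives $\Phi(\mathbf p')\ge\Phi(\mathbf p)/2$. In any distribution, all masses except the largest are at most $1/2$. Using this and $-p_1\ln p_1\le1-p_1$, we get
\[
0.4\,\Phi\le H_1\ln2\le\Phi\quad(\alpha=1),\qquad
(1-2^{\alpha-1})\Phi\le\sum_jp_j^\alpha-1\le\Phi\quad(\alpha<1).
\]
The first pair of inequalities settles $\alpha=1$. The second settles $\alpha<1$, because $\log(1+\kappa x)\ge\kappa\log(1+x)$ for $0\le\kappa\le1$ and $x\ge0$.

Finally, suppose $\alpha>1$. Here the usual greedy argument suffices. Let $S$ be the set of secrets still possible, with $\mu(S)>p_1$, and let $\mu_S$ be the conditional prior. In $T$, follow the output that is most likely under $\mu_S$ at each node. The leaf reached has $\mu$-mass at most $p_1$, so $R\gamma_1(\mu_S)\mu(S)\ge\mu(S)-p_1$. Hence a test of $C_2$ of level $\gamma_2(\mu_S)$ multiplies $\mu(S)-p_1$ by at most $1-1/(KR)$, whatever its output. After $\lceil KR\ln(2\sqrt M)\rceil$ such runs, since $p_1\ge1/M$, every leaf has mass at most
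\[
p_1+(1-p_1)\sqrt{p_1}/2\le\sqrt{p_1}.
\]
So the new attack has at least half the min-entropy of $T$. The result follows because $H_\alpha$ and $H_\infty$ agree up to a factor depending only on $\alpha$.
\end{proof}

For FOPs we have $b=O(R)$. Let $h_\alpha(R)$ be $R$, $R\log2R$ or $R^2$ in the three cases of the theorem. Together with Proposition~\ref{prop:metric}, we obtain an operational characterization of the order of \cite{zs}, taken over all priors.

\begin{corollary}\label{cor:equiv}
For FOPs $C_1,C_2$ the following are equivalent, all bounds being uniform in $N$, $\mu$ and $R$.
\begin{enumerate}
\item For some $\alpha>0$, $IL_\alpha(C_1,1,\mu)=O(IL_\alpha(C_2,1,\mu))$.
\item $K(C_1,C_2)=O(1)$.
\item For every $\alpha\in[0,\infty]$, $IL_\alpha(C_1,R,\mu)=O\big(IL_\alpha(C_2,O(h_\alpha(R)),\mu)\big)$.
\end{enumerate}
\end{corollary}

No $h_\alpha$ can be replaced by a function of smaller order. For $\alpha>0$ this follows from Lemmas~\ref{lem:lowerhigh} and~\ref{lem:lowerlow}. For $\alpha=0$, take both programs to be binary search.

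\medskip
{\bf Uniform secrets.} An attacker who starts from a uniform secret only ever holds uniform priors on subsets. It is therefore natural to assume only that $K_u$ is bounded. This is a strictly weaker assumption (Section~\ref{sec:experiment}), and Lemma~\ref{lem:refute} is no longer available. We show that when its conclusion fails badly, $C_2$ has so many tests that the secret can be attacked directly.

We use the following bound \cite[Theorem 8.3.23]{vershynin}. If a set system has VC dimension at most $d$, where $d\ge1$, and $\hat\nu$ is the empirical distribution of $y$ independent samples from $\nu$, then
\begin{equation}\label{eq:vc}
\E\sup_E|\hat\nu(E)-\nu(E)|=O\big(\sqrt{d/y}\big)
\end{equation}
with an absolute constant.

In the next two lemmas $K$ denotes $K_u(C_1,C_2)<\infty$, and
\[
\epsilon=1/50,\qquad\delta=1/(4K),\qquad\delta_0=\epsilon\delta/2 .
\]
Given a table $c$, put $E_q=\{a:q(a)\ne c(q)\}$. A nonempty set $V$ is \emph{hidden} if $|V\cap E_q|<\delta|V|$ for all $q\in C_2$. A \emph{block} is a set in which every subset $V$ with $|V|\ge2$ has $\gamma_2(V)\ge1/3$. For any table, a hidden subset of a block is a singleton.

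\begin{lemma}\label{lem:blocks}
Let $\gamma_2(S)<\delta_0$, and let $c$ be the plurality table of $S$. Let $o$ be a plurality output of $f\in C_1$ on $S$, and put $Y=\{a\in S:f(a)\ne o\}$. If $Y$ has a hidden subset $Y^*$ of size $y$, then all but $2\epsilon|S|$ secrets of $S$ can be partitioned into $O(K^2|S|/y)$ blocks.
\end{lemma}
\begin{proof}
We have $y\le|Y|\le K\delta_0|S|=\epsilon|S|/8$. It suffices to find a block of size $\Omega(\delta^2y)$ in every $S'\subseteq S\setminus Y$ with $|S'|\ge\epsilon|S|$, since blocks can then be removed one at a time.

Let $\nu$ be uniform on $S'$. Then $\nu(E_q)\le\delta_0/\epsilon=\delta/2$ for every $q$. Draw $y$ samples from $\nu$, and let $Z$ be the set of points drawn. The expected number of repetitions is at most $y^2/(2|S'|)\le y/16$. So $|Z|\ge y/2$ with probability at least $7/8$.

Suppose this happens. Since $f=o$ on $Z$ and $f\ne o$ on $Y^*$, each output of $f$ is missed by at least $y/2$ secrets of $Z\cup Y^*$. Applying the definition of $K_u$ to this set, we find $q\in C_2$ with $|E_q\cap(Z\cup Y^*)|\ge y/(2K)=2\delta y$. As $Y^*$ is hidden, $|E_q\cap Z|>\delta y$. Therefore $\hat\nu(E_q)-\nu(E_q)\ge\delta/2$.

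Let $d$ be the VC dimension of the sets $E_q\cap S'$. By \eqref{eq:vc}, $\max(1,d)=\Omega(\delta^2y)$. A singleton is a block. A shattered set is also a block: for each subset $V$ with $|V|\ge2$, some $q$ has $|V\cap E_q|=\lfloor|V|/2\rfloor$, and no output of this $q$ occurs on more than $2|V|/3$ secrets of $V$.
\end{proof}

\begin{lemma}\label{lem:uniform}
Suppose an $R$-run attack $T$ on $C_1$ has distinct transcripts on a set $S_0$ with $|S_0|\ge2$. Put $B=\lceil\log|S_0|\rceil$. Then an attack on $C_2$ with $O(K^3(R+B)\log2B)$ runs names the secret correctly for at least $0.9|S_0|$ secrets of $S_0$.
\end{lemma}
\begin{proof}
Put $\beta=\epsilon/(R+B)$, $\eta=\epsilon/B$ and $s=\lceil\delta^{-1}\ln(1/\eta)\rceil$. Throughout, $S$ is the set of secrets of $S_0$ consistent with the outputs so far. The attack halts if $S$ becomes empty.

A \emph{probe} of a set $Y\subseteq S$ is planned as follows, using the plurality table $c$ of the current $S$. Start with $V=Y$. At most $s$ times, while $V$ is neither empty nor hidden, select $q$ with $|V\cap E_q|\ge\delta|V|$ and delete $E_q$ from $V$. The final $V$ is the \emph{residue} $Y^*$. It is hidden or has size at most $\eta|Y|$. To execute the probe, run the selected tests. An output that disagrees with $c$ is a surprise, and it at least halves $|S|$. Every secret of $Y\setminus Y^*$ causes a surprise.

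The attack starts at the root $v$ of $T$ and repeats the following steps. On reaching a leaf, it names the secret of $S_0$ at that leaf, if there is one.
\begin{enumerate}
\item If $\gamma_2(S)\ge\delta_0$, run a test of that level and start the next repetition.
\item Let $o$ be a plurality output of $f_v$ on $S$, and plan a probe of $Y=\{a\in S:f_v(a)\ne o\}$. If $Y^*$ is hidden and $|Y^*|>\beta|S|$, go to the endgame.
\item Execute the probe. If there is no surprise, declare $Y^*$ \emph{lost} and move $v$ to its child for $o$.
\end{enumerate}

In the endgame, Lemma~\ref{lem:blocks} gives $k=O(K^2(R+B))$ blocks. Declare the rest of $S$ lost. For each block $Z$ in turn, probe $Z\cap S$ repeatedly until a probe gives no surprise. If the last residue is hidden, it is a single secret, which becomes a \emph{candidate}. Otherwise declare the residue lost. Finally, while two consistent candidates remain, run a test of $C_2$ that separates them, and name the last one. Such a test exists because $C_1$ separates them and $K<\infty$.

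A secret that is never lost follows its own path in $T$, and becomes a candidate if the endgame is reached. It is therefore named correctly.

We bound the losses by summing over all nodes of the new attack. Each secret meets at most $B$ surprises. A residue of size at most $\eta|Y|$ can be charged to the at least $(1-\eta)|Y|$ secrets that cause a surprise at the same probe. So these residues have total size at most $\frac{\eta}{1-\eta}B|S_0|\le2\epsilon|S_0|$. Each secret takes part in at most $R+B$ probes of step 3, so the hidden residues lost there have total size at most $\beta(R+B)|S_0|=\epsilon|S_0|$. The sets $S$ at which endgames begin are disjoint, so at most $2\epsilon|S_0|$ secrets are left outside the blocks. The total loss is at most $5\epsilon|S_0|=0.1|S_0|$.

Step 1 makes $O(\delta_0^{-1}B)$ runs. There are at most $R+B+k$ probes, of at most $s$ runs each, and at most $k$ final runs. This gives the stated bound.
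\end{proof}

\begin{theorem}\label{thm:uniform}
If $C_1,C_2$ have order $m$ and $K_u=K_u(C_1,C_2)<\infty$, then
\[
\cost(C_2)\le O\big(K_u^3\,\log m\,\log\log N\big)\cdot\cost(C_1).
\]
The dependence on $N$ is optimal, even for $m=2$ and $K(C_1,C_2)\le4$.
\end{theorem}
\begin{proof}
Optimality is Lemma~\ref{lem:lowerlow}. For the bound, assume $\cost(C_1)<\infty$, and let $d(a)$ be the depth of $a$ in an optimal attack on $C_1$. We attack $C_2$ in stages, starting with $S_1=\cA$.

Given $S_j$ of size $n_j\ge2$, let $R_j$ be the least integer such that at least $0.9n_j$ of its secrets have $d(a)\le R_j$. There are at most $\min(N,m^{R_j})$ such secrets. Applied to them, Lemma~\ref{lem:uniform} gives an attack with $O(K_u^3R_j\log m\log\log N)$ runs. It splits $S_j$ into at least $0.81n_j$ classes, so at least $0.62n_j$ classes are singletons. We stop if the transcript belongs to a singleton. Otherwise we continue with the union $S_{j+1}$ of the other classes. Thus $n_{j+1}\le0.38n_j$.

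More than $0.1n_j$ secrets have $d(a)\ge R_j$. The $n_j$ decrease geometrically, so for each $r\ge1$,
\[
\sum_{j:R_j\ge r}n_j\le17\,|\{a:d(a)\ge r\}| .
\]
Summing over $r$ gives $\sum_jn_jR_j\le17\sum_ad(a)=17N\cost(C_1)$. Stage $j$ is reached with probability $n_j/N$, and the theorem follows.
\end{proof}

\medskip
{\bf Noisy outputs.} Side-channel observations are usually noisy. Fix a stochastic matrix $W$ from $\cO$ to a finite set of observations, with \emph{positive entries and pairwise distinct rows}. In the noisy version $C^W$ of a program, a run of the test $f$ shows an independent sample from the row $W_{f(a)}$. Attacks may now be randomized and of unbounded length. In this setting both the logarithmic factor and the error in Theorem~\ref{thm:renyi}(b) disappear.

We use a theorem of Holtz, Nazarov and Peres \cite{hnp} on Bernoulli factories. If $g:[0,1]\to(0,1)$ is of class $C^\kappa$ for a non-integer $\kappa>0$, a coin of bias $g(P)$ can be simulated exactly from fair coins and coins of unknown bias $P$. The probability of needing more than $t$ tosses is $O(t^{-\kappa/2})$, uniformly in $P$. For smooth $g$, the expected number of tosses is therefore bounded.

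\begin{theorem}\label{thm:noise}
Let $K=K(C_1,C_2)<\infty$, and let $W$ be as above. Consider an attack on $C_1^W$ that makes $R(a)<\infty$ expected runs on the secret $a$. There is an attack on $C_2^W$ which, on every secret $a$, outputs a transcript with exactly the same distribution and makes $O(K(R(a)+\log N))$ expected runs. The constant depends only on $W$.
\end{theorem}
\begin{proof}
We answer each test $f$ of the given attack with a sample whose law, given the past, is exactly $W_{f(a)}$. All probabilities refer to a fixed secret $a$. Since the rows of $W$ differ, the output of a test of $C_2$ can be \emph{read} with error at most $\xi\le1/2$ in $O(\log(1/\xi))$ runs.

\emph{Trials.} Let $(o,D)$ come from Lemma~\ref{lem:refute} for $f$ and a table $c$. A \emph{trial} of $(c,o,D)$ draws $s$ tests from $D$, where $s$ is the least power of two with $s\ge16K$. It then holds a knockout tournament, as in \cite{frpu}. Put $\xi=1/4000$. At level $i=1,2,\dots$, pair the remaining tests and read the first of each pair with error at most $2^{-i}\xi$. Keep it if the reading disagrees with $c$, and keep the second otherwise. At the end, read the winner $q$ with error at most $\xi$. If the reading $y$ differs from $c(q)$, report the \emph{surprise} $(q,y)$.

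A trial takes $\sum_is2^{-i}O(i)=O(K)$ runs. Let $P$ be its probability of reporting a surprise. If a pair contains a test that disagrees with $c$ and its reading is correct, such a test is kept. Hence
\begin{equation}\label{eq:P}
f(a)\ne o\quad\Longrightarrow\quad P\ge1-e^{-8}-2\xi\ge0.999 .
\end{equation}

\emph{Preparation.} As in the weighted majority algorithm \cite{lw}, we keep a weight on each secret. The weights start at $1$ and persist through the whole simulation. A \emph{round} makes one trial, using the plurality table of the weights. On a surprise $(q,y)$, it halves the weight of every $a'$ with $q(a')\ne y$. A round without a surprise is \emph{calm}. A \emph{preparation} for $f$ repeats rounds until its calm rounds outnumber its surprises. It then returns the triple $(c,o,D)$ of one of its calm rounds, chosen uniformly.

A surprise multiplies the total weight by at most $3/4$. The weight of $a$ is halved only if the last reading of a round is wrong, which has conditional probability at most $\xi$. So after $\sigma$ surprises and $F$ such errors in all rounds so far, $2^{-F}\le N(3/4)^\sigma$, and
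\begin{equation}\label{eq:wm}
\sigma\le2.5\,(\log N+F).
\end{equation}
By the law of large numbers, every preparation ends almost surely.

We claim that, given the past, the returned triple has $P>0.99$ with probability at most $0.4$. The conditional probability that a round is calm and has $P>0.99$ is at most $0.01$. So the indicators of these events can be dominated by independent Bernoulli$(0.01)$ variables $X_1,X_2,\dots$. Let $X^*=\sup_t(X_1+\dots+X_t)/t$. The maximal inequality for averages gives $\Pr[X^*>0.1]\le0.1$, so $\E X^*\le0.2$. More than half the rounds of a preparation are calm, so the probability in question is at most $2\E X^*\le0.4$.

\emph{Exact sampling.} Fix a smooth $g:[0,1]\to[0.05,0.95]$ that equals $0.05$ on $[0,0.99]$ and $0.95$ on $[0.999,1]$. Fresh trials of a fixed triple are independent coins of bias $P$. By \cite{hnp}, they give a coin of bias $g(P)$ in $O(1)$ expected trials. These trials do not update the weights.

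A \emph{$j$-coin} is the majority of $2j+1$ such coins. Let $G_j=\Pr[\mathrm{Bin}(2j+1,0.95)>j]$, so that $1-G_j\le2^{2j+1}(0.05)^{j+1}=5^{-j}/10$. A $j$-coin shows heads with probability exactly $G_j$ if $P\ge0.999$, and with probability $1-G_j\le0.1$ if $P\le0.99$.

Choose $j_0\ge1$ with $\sum_{j\ge j_0}5^{-j}$ smaller than every entry of $W$. To answer $f$, set $V=W$ and make the following \emph{attempt} for $j=j_0,j_0+1,\dots$. Obtain $(c,o,D)$ from a preparation, and toss a $j$-coin for it. On tails, output a sample from the row $V_o$ and stop. On heads, replace each row $V_y$ by
\[
V'_y=V_o+(V_y-V_o)/G_j .
\]
This preserves row sums and changes each entry by at most $1/G_j-1\le5^{-j}$. So $V$ remains a stochastic matrix. Each attempt shows heads with conditional probability at most $0.4+0.1=1/2$, so the procedure stops almost surely.

Consider the vector that equals $V_{f(a)}$ while the procedure runs, and equals the row sampled from once it has stopped. If $f(a)=o$, an attempt leaves this vector unchanged. If $f(a)\ne o$, then by \eqref{eq:P} its conditional expectation after the attempt is $G_jV'_{f(a)}+(1-G_j)V_o=V_{f(a)}$. It is thus a bounded martingale starting at $W_{f(a)}$, and the output has exactly this law.

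\emph{Cost.} The $j$-coins take $\sum_{j\ge j_0}2^{-(j-j_0)}O(j)=O(1)$ expected trials per answer. Let $J$ be the total number of attempts, so that $\E J\le2R(a)$. Let $\rho$ be the total number of rounds, and put $\rho_t=\min(\rho,t)$. A preparation that has had $\sigma'$ surprises has had at most $2\sigma'+1$ rounds. By \eqref{eq:wm},
\[
\E\rho_t\le5\,(\log N+\xi\,\E\rho_t)+2R(a).
\]
Rearranging and letting $t\to\infty$ gives $\E\rho=O(R(a)+\log N)$. Each trial takes $O(K)$ runs, which completes the proof.
\end{proof}

The simulation is exact and does not depend on the prior. So it preserves, all at once, every leakage measure that satisfies the data processing inequality. Also, let $\cost(C^W)$ be the least expected number of noisy runs that names a uniform secret with probability at least $2/3$. Fano's inequality gives $\cost(C_1^W)=\Omega(\log N)$, and therefore
\begin{equation}\label{eq:noisycost}
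\cost(C_2^W)\le O(K)\cdot\cost(C_1^W),
\end{equation}
with a constant depending only on $W$.

\section{Experimental Results}\label{sec:experiment}

As in \cite{zs}, we evaluate the method by calculation on sample programs. The parameter $L$ is now chosen by the attacker. Write $\mu_{\max}=\max_a\mu(a)$. Every program has level at most $1-\mu_{\max}$.

The binary search P4 of \cite{zs} tests whether $A\ge L$. The masses strictly below and strictly above a median are each at most $1/2$, and their sum is at least $1-\mu_{\max}$. So $\gamma_{P4}(\mu)\ge(1-\mu_{\max})/2$, and $K(C,P4)\le2$ for every program $C$.

Now let the secret consist of words $U_1,\dots,U_n$ subject to arbitrary constraints. The same argument, applied to each word, gives $K(C,P8)\le2$ whenever each test of $C$ reads a single word. By Theorem~\ref{thm:uniform}, word comparisons recover the secret within a factor $O(\log\log N)$ of the cost of \emph{any} FOP that reads one word per run. By \eqref{eq:noisycost}, the factor is constant under fixed noise. In particular $K(P9,P8)\le2$, and Lemma~\ref{lem:pairs} gives $K(P8,P9)\le4$. So the two programs of the introduction are interchangeable up to these factors, for every word length and every set of constraints.

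The password checker P3 of \cite{zs} tests whether $A=L$. Its level is $\min(\mu_{\max},1-\mu_{\max})$, and its cost is $\Theta(N)$. Let $C$ test membership in intervals of length at most $k\le\sqrt N$. Then $K(C,P3)\le k$ and $\cost(C)=O(N/k)$. So the number of runs must in general grow at least linearly with the relative leakage.

Finally, let $P3'$ be P3 with the test for one password $a_0$ removed. On each set $S$ with $|S|\ge2$ both programs have level $1/|S|$, so $K_u(P3,P3')=1$. The prior that gives $a_0$ mass $1/2$ and is uniform elsewhere shows that $K(P3,P3')\ge N-1$. Thus Theorem~\ref{thm:uniform} covers pairs that Corollary~\ref{cor:equiv} does not.

\section{Summary}\label{sec:summary}

The leakage level was introduced to compare single runs of finite order deterministic programs. We have shown that, taken over all priors, it also controls adaptive attacks. A constant-factor comparison of levels transfers $R$ runs of one program into $O(R)$, $O(R\log R)$ or $O(R^2)$ runs of the other, according to whether $\alpha=0$, $0<\alpha\le1$ or $\alpha>1$, and each bound is tight. The levels on uniform subsets alone determine the average cost of recovering a uniform secret up to a factor $O(\log\log N)$, which is also tight. Under a fixed noisy channel with positive entries and distinct rows, the comparison over all priors gives an exact simulation in $O(R+\log N)$ expected runs. We do not know whether the factor $K_u^3$ in Theorem~\ref{thm:uniform} can be made linear.

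\end{document}
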